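\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}

\newcommand{\R}{\mathbf{R}}
\newcommand{\xx}{\mathbf{X}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\dmat}{\mathbf{d}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dhat}{\widehat{\delta}}
\newenvironment{example}[1]
 {\par\medskip\noindent\underline{Example} (\textit{#1}):\ }
 {\hfill$\triangle$\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Design-based Inference without Conditions on Dependence:\\
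What the Entropy of a Known Design\\ Guarantees for Bounded Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
General theories of design-based inference assume that assignments are weakly
dependent. This paper shows that, for a known design and bounded outcomes, weak
dependence can instead be produced by conditioning, at a cost controlled by
entropy. Any $k$-arm design is a mixture of designs in which a constant multiple
of the Eicker-Huber-White variance bound holds, together with sub-Gaussian tail
bounds. The number of units that lose overlap is of the order of the entropy
deficit at most. Any design is also a mixture of designs in which a known set of
units, of a size governed by entropy, is exactly a Bernoulli experiment.

For two arms and $n$ units, suppose that no assignment has probability above
$2^{-H}$, $H\ge1$. Then the average treatment effect can be estimated with mean
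squared error of order $1/n+(1-H/n)^2$. If $H\ge2\eps n$, the average effect in
some set of at least $H-\eps n$ units can be estimated at the root-$n$ rate. Some
convex combination of the effects can be estimated with mean squared error of
order $\min\{1,\log(2n/H)/H\}$. The sets and weights depend on the assignment and
on auxiliary randomness, but not on outcomes. All three statements are sharp,
among all estimators, in the worst case over designs of given entropy.
\end{abstract}

\section{Introduction}

This paper provides design-based inference with no assumption on how the
assignments of different units depend on one another. Middleton (2021) showed
that the variance of a linear estimator is, to first order, a quadratic form in
one matrix $\dmat$ describing the design, and that robust standard errors arise
from bounding this matrix. His algebra covers virtually any design, but his
guarantees need more. Consistency requires a norm bound on $\dmat$ (his
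Condition~3), and consistent variance estimation requires a bound on a
fourth-order tensor (his Condition~7). The question here is what randomization
guarantees when such conditions are dropped.

The answer is given in terms of entropy. It rests on two decompositions, each of
which lets the analyst condition on a label drawn after assignment.
\begin{enumerate}
\item Suppose a design can be produced by rerandomizing a Bernoulli design, whose
probabilities are bounded below, under an arbitrary rule that accepts with
probability $e^{-K}$. Every design can be so produced for some $K$. Then, for any
$\lambda>1$, it is a mixture of designs with $\dmat\preceq\lambda\bpi^{-1}$ and
matching exponential tail bounds. Only $O_p((K+1)\lambda/(\lambda-1))$ units lose
overlap (Theorem~\ref{thm.regular}).
\item Any design is a mixture of designs in which a known set of units is
assigned independently and uniformly. A sharp counting bound controls the size of
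that set (Theorem~\ref{thm.bernoulli}).
\end{enumerate}
For bounded outcomes, Section~\ref{sec.inference} derives finite-sample intervals
for Horvitz-Thompson estimators. Under the usual conditions on covariates and
weights, it also derives asymptotic intervals for WLS from robust standard errors.
Section~\ref{sec.limits} determines how many units, and how much precision, a given
entropy guarantees. In particular, the average treatment effect is root-$n$
estimable in every design with deficit $K$ from the uniform design if and only if
$K=O(\sqrt n)$. With two arms and entropy proportional to $n$, the exact constant
for the best weighted effect is that of a completely randomized experiment with
the same entropy. The decompositions may be expensive to compute, so
Section~\ref{sec.algorithm} attains the same mean squared error rates with a
semidefinite program that needs only $kn-1$ simulated assignments.

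Unless the deficit is small, the estimand is an average over units selected by
the analysis, as with trimming (Crump et al.\ 2009). Theorem~\ref{thm.units} shows
that some such restriction is unavoidable.

Earlier work weakens Middleton's conditions or improves his bounds. Chang (2023)
obtains root-$n$ rates from a bounded largest eigenvalue of $\dmat$. Harshaw,
Middleton and S\"avje (2021), Park and Wager (2026) and Klosin and Roth (2026)
construct conservative variance estimators for wide classes of designs. Sandoval
et al.\ (2026) and Freidling (2026) give finite-sample intervals under Bernoulli
and complete randomization. Hull (2026) bounds the risk of affine estimators from
below through the rank of a design matrix. Chen, Valiant and Valiant (2020)
compute nearly optimal linear estimators for an arbitrary sampling design, and ask
for interpretable properties of the design that make the error small. The results
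below supply one such property for experiments. The closest use of entropy is in
survey sampling, where Berger (1998) proves asymptotic normality when the
divergence from rejective sampling tends to zero. Here the divergence may be of
order $n$.

\subsection{The Neyman Causal Model}

There are $n$ units and $k\ge2$ arms. Unit $i$ has fixed potential outcomes
$y_{1i},\dots,y_{ki}$, and the experiment reveals the one, $Y_i$, that belongs to
its arm $A_i$. A \textit{design} is any probability distribution $P$ for
$A=(A_1,\dots,A_n)$ on $\{1,\dots,k\}^n$. It is known and does not depend on the
outcomes. Under interference with a correctly specified exposure mapping, $A_i$
is the exposure of unit $i$.

\begin{condition}[Bounded outcomes and contrast]\label{cond.bounded}
All $|y_{ai}|\le1$. The contrast $c$ satisfies $\sum_ac_a=0$ and $\sum_a|c_a|=2$.
\end{condition}

Condition~\ref{cond.bounded} is in force throughout. It gives $|c_a|\le1$, and the
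unit effects $\tau_i:=\sum_ac_ay_{ai}$ lie in $[-2,2]$. Write $\delta$ for their
average over all units, $\delta_T$ for their average over a set $T$, and
$\delta_w:=\sum_iw_i\tau_i$ for nonnegative weights that sum to one.

\subsection{Notation}

As in Middleton (2021), $y$ stacks the $kn$ potential outcomes, $\R$ is the
diagonal matrix of indicators $R_{ai}:=\mathrm{I}(A_i=a)$, and $\bpi:=\E[\R]$. The
first-order design matrix $\dmat$ is the covariance matrix of the variables
$R_{ai}/\pi_{ai}$, taken over coordinates with $\pi_{ai}>0$. The $kn\times(k+l)$
matrix $\xx$ holds the arm intercepts and $l$ covariates with common slopes, and
$c$ is padded with zeros when needed.

For a design $\nu$, let $\nu_i$ be the law of $A_i$. Write $D(\mu\|\nu)$ for
Kullback-Leibler divergence and $\kl(\eta,q)$ for the divergence between coins with
means $\eta$ and $q$. Logarithms are natural unless marked. The \textit{entropy}
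of a design means its min-entropy in bits,
\[
H:=-\log_2\max_rP(r).
\]
If $P$ is uniform on a list of assignments, $2^H$ is the length of the list.

\section{Regular designs}

This section defines the form of weak dependence that conditioning will produce.

\begin{definition}[Regular design]
A design $\nu$ is \textnormal{$\lambda$-regular}, $\lambda\ge1$, if
\begin{equation}\label{eq.regular}
\sum_iD(\mu_i\|\nu_i)\le\lambda D(\mu\|\nu)\qquad\text{for every design }\mu.
\end{equation}
\end{definition}

This is a form of the entropic independence of Anari et al.\ (2022). The
equivalence in the next lemma is a case of the duality of Carlen and
Cordero-Erausquin (2009).

\begin{lemma}\label{lem.holder}
A design $\nu$ is $\lambda$-regular if and only if, for all real functions $f_i$,
\begin{equation}\label{eq.holder}
\log\E_\nu\exp\Big(\sum_if_i(A_i)\Big)\le
\frac1\lambda\sum_i\log\E_\nu\exp\big(\lambda f_i(A_i)\big).
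\end{equation}
In that case
\begin{equation}\label{eq.variance}
\V_\nu\Big(\sum_if_i(A_i)\Big)\le\lambda\sum_i\V_\nu\big(f_i(A_i)\big)
\qquad\text{and}\qquad \dmat\preceq\lambda\bpi^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Recall that $\log\E_\nu e^f=\max_\mu\{\E_\mu f-D(\mu\|\nu)\}$ and
$D(\mu\|\nu)=\sup_f\{\E_\mu f-\log\E_\nu e^f\}$. Under \eqref{eq.regular},
\[
\sum_i\E_\mu f_i-D(\mu\|\nu)\le
\frac1\lambda\sum_i\big\{\E_{\mu_i}\lambda f_i-D(\mu_i\|\nu_i)\big\}
\le\frac1\lambda\sum_i\log\E_{\nu_i}e^{\lambda f_i},
\]
and maximizing over $\mu$ gives \eqref{eq.holder}. Under \eqref{eq.holder},
$\lambda D(\mu\|\nu)\ge\sum_i\{\E_{\mu_i}\lambda f_i-\log\E_{\nu_i}e^{\lambda f_i}\}$,
and the supremum over the $f_i$ gives \eqref{eq.regular}.

Apply \eqref{eq.holder} to $uf_i$ and compare the terms of order $u^2$ as $u\to0$.
This gives the variance inequality. With $f_i(a)=z_{ai}/\pi_{ai}$, its left side is
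$z'\dmat z$ and its right side is at most
$\lambda\sum_i\E f_i^2=\lambda z'\bpi^{-1}z$.
\end{proof}

\begin{remark}
The matrix $\lambda\bpi^{-1}$ is diagonal, so it is an identified bounding matrix.
It is $\lambda$ times the bound from which Middleton derives Eicker-Huber-White
standard errors in Bernoulli designs.
\end{remark}

\begin{example}{Locally dependent designs}
Suppose $A$ is a function of independent random variables, each of which affects
at most $\Delta$ units. Then \eqref{eq.holder} holds with $\lambda=\Delta$; this is
the generalized H\"older inequality of Finner (1992). So Bernoulli designs are
$1$-regular. Designs with independent blocks or clusters of size at most $\Delta$
are $\Delta$-regular, as are the exposures induced by Bernoulli assignment when
each treatment affects at most $\Delta$ exposures.
\end{example}

\section{Conditioning}

\begin{definition}[Conditioning]
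A \textnormal{conditioning} of $P$ is a finite mixture representation
$P=\sum_\omega p_\omega\nu_\omega$ with all $p_\omega>0$. After seeing $A$, the
analyst draws the label $\omega$ with probability $p_\omega\nu_\omega(A)/P(A)$.
\end{definition}

By Bayes' rule, $A$ has law $\nu_\omega$ given $\omega$. The experiment itself is
unchanged, and no outcome is used. From here on, $\bpi$ and $\dmat$ refer to
$\nu_\omega$. Conditional analyses of this kind are studied by Till\'e (1998), Basse,
Feller and Toulis (2019) and Pashley, Basse and Miratrix (2021).

Point masses are regular, so regularity alone is easy to obtain. The task is to
obtain it while leaving the units randomized.

\subsection{A decomposition into regular designs}

\begin{definition}[Nominal design and deficit]
A \textnormal{nominal design} is a $\Delta$-regular design $Q$ with $Q_i(a)\ge q>0$
for all $i$ and $a$. The design $P$ has \textnormal{deficit} at most $K$ from $Q$ if
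$P\le e^KQ$.
\end{definition}

Equivalently, $P$ can be drawn from $Q$ by rejection sampling with acceptance
probability $e^{-K}$. The uniform design is a nominal design for every $P$, with
$\Delta=1$, $q=1/k$ and $K=n\log k-H\log2$.

\begin{theorem}[Regular decomposition]\label{thm.regular}
Let $P$ have deficit at most $K$ from a nominal design $Q$, and let
$\lambda>\Delta$. There is a conditioning of $P$ in which every $\nu_\omega$ is
$\lambda$-regular and, for all $t>0$,
\begin{equation}\label{eq.marginals}
\Pr\Big(\sum_iD(\nu_{\omega,i}\|Q_i)>\frac{K+t}{1/\Delta-1/\lambda}\Big)\le e^{-t}.
\end{equation}
Consequently, for $0<\eta<q$, the overlap set $U:=\{i:\min_a\pi_{ai}\ge\eta\}$
satisfies
\begin{equation}\label{eq.overlap}
\Pr\big(n-|U|>\gamma(K+t)\big)\le e^{-t},\qquad
\gamma:=\frac1{(1/\Delta-1/\lambda)\kl(\eta,q)}.
\end{equation}
\end{theorem}

\begin{proof}
For designs $\nu$ supported within the support of $Q$, define
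\[
\Psi(\nu):=\lambda D(\nu\|Q)-\sum_iD(\nu_i\|Q_i).
\]
This is a continuous function on a simplex, so the convex hull of its graph is
compact. The lowest point of that hull over $P$ is a finite convex combination of
points of the graph. Hence some conditioning of $P$ minimizes
$\sum_\omega p_\omega\Psi(\nu_\omega)$. Fix one. It cannot be improved by splitting
a component or by merging several, and these two facts give the two claims.

\textit{Splitting.} Let $\nu$ be a component. It suffices to check
\eqref{eq.regular} for $\mu$ supported within the support of $\nu$. For small
$\eps>0$, $\nu':=(\nu-\eps\mu)/(1-\eps)$ is a design, and minimality gives
$\Psi(\nu)\le\eps\Psi(\mu)+(1-\eps)\Psi(\nu')$. Now
\begin{align*}
\eps D(\mu\|Q)+(1-\eps)D(\nu'\|Q)-D(\nu\|Q)
&=\eps D(\mu\|\nu)+(1-\eps)D(\nu'\|\nu)\\
&=\eps D(\mu\|\nu)+O(\eps^2),
\end{align*}
because $D(\nu'\|\nu)\le\sum_r(\nu'(r)-\nu(r))^2/\nu(r)$. The same holds for each
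marginal. Therefore
\[
0\le\eps\Big\{\lambda D(\mu\|\nu)-\sum_iD(\mu_i\|\nu_i)\Big\}+O(\eps^2).
\]
Dividing by $\eps$ and letting $\eps\to0$ shows that $\nu$ is $\lambda$-regular.

\textit{Merging.} Suppose the components with $\Psi(\nu_\omega)>\lambda(K+t)$ have
total weight $p>0$, and let $\bar\nu$ be their normalized mixture. Then
$\bar\nu\le P/p\le e^KQ/p$. By minimality, $\Psi(\bar\nu)$ is at least the weighted
average of $\Psi$ over those components. So
\[
\lambda(K+t)<\Psi(\bar\nu)\le\lambda D(\bar\nu\|Q)\le\lambda\big(K+\log(1/p)\big),
\]
and $p<e^{-t}$. Since $Q$ is $\Delta$-regular,
$\Psi(\nu)\ge(\lambda/\Delta-1)\sum_iD(\nu_i\|Q_i)$. This proves
\eqref{eq.marginals}.

Finally, if $i\notin U$ then $\pi_{ai}<\eta<q\le Q_i(a)$ for some $a$. Merging the
other arms gives $D(\nu_{\omega,i}\|Q_i)\ge\kl(\pi_{ai},Q_i(a))\ge\kl(\eta,q)$, which
yields \eqref{eq.overlap}.
\end{proof}

\begin{remark}
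Changing $Q$ adds a linear function to $\Psi$, so the conditioning need depend only
on $P$ and $\lambda$. If $P$ is already $\lambda$-regular, the trivial conditioning
is a minimizer, because
$\E\Psi(\nu_\omega)-\Psi(P)
=\E\{\lambda D(\nu_\omega\|P)-\sum_iD(\nu_{\omega,i}\|P_i)\}\ge0$.
\end{remark}

\begin{remark}
Trading entropy for weak dependence is an established idea. Austin (2018) obtains
components with concentration at scale $n$, Eldan (2020) bounds the average
covariance matrix of the components, and G\"o\"os et al.\ (2016) obtain components
with high min-entropy on every set of free coordinates. The link between convex
envelopes and inequalities like \eqref{eq.holder} is used by Nair (2014). For
inference one needs control of every component at scale $\sqrt n$, together with
control of its assignment probabilities. Theorem~\ref{thm.regular} gives both.
\end{remark}

\begin{example}{The constant in \eqref{eq.marginals}}
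Let $Q$ be uniform, and let $P$ assign clusters of size $J\ge2$ independently and
uniformly, so that $K=(1-1/J)n\log k$. If $\lambda<J$, then \eqref{eq.variance}
forces each cluster's arm to be nonrandom in any $\lambda$-regular component. So
$\sum_iD(\nu_{\omega,i}\|Q_i)=n\log k=K/(1-1/J)$. This matches \eqref{eq.marginals}
as $\lambda\uparrow J$ and $n\to\infty$.
\end{example}

\subsection{A decomposition into Bernoulli experiments}

The second decomposition keeps fewer units but makes them exactly independent.
With two arms it remains informative when $H$ is much smaller than $n$.

A family $F$ of assignments \textit{shatters} a set $S$ of units if all $k^{|S|}$
patterns on $S$ occur in $F$. The lemma of Sauer (1972) and Shelah (1972), extended
to $k>2$ by Karpovsky and Milman (1978), states that a family which shatters no set
of size $s$ has at most
\[
\Phi(s):=\sum_{j<s}\binom nj(k-1)^{n-j}
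\]
members.

\begin{theorem}[Bernoulli decomposition]\label{thm.bernoulli}
Every design has a conditioning, with sets of units $S=S(\omega)$, such that under
$\nu_\omega$ the arms $(A_i)_{i\in S}$ are independent and uniform, and
\[
\Pr(|S|<s)\le2^{-H}\Phi(s)\qquad\text{for }s=1,\dots,n.
\]
\end{theorem}

\begin{proof}
Start with the measure $P^*=P$ and repeat the following step while $P^*\ne0$. Let
$S$ be a largest set, possibly empty, shattered by the support of $P^*$. For each
pattern on $S$, choose one assignment in the support with that pattern. Let $\nu$ be
uniform on the chosen assignments. Subtract from $P^*$ the largest multiple $p\nu$
that leaves it nonnegative, and record $(p,\nu,S)$ as a component.

Each step shrinks the support, so the process ends, and it produces a conditioning
with the required law on $S$. The sizes $|S|$ never increase. If some step has
$|S|<s$, then $\Pr(|S|<s)$ is the mass of $P^*$ just before the first such step. At
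that time the support has at most $\Phi(s)$ members, each of mass at most $2^{-H}$.
\end{proof}

\begin{remark}
The threshold $\Phi(s)$ is sharp. Exactly $\Phi(s)$ assignments place fewer than $s$
units in arm $k$, and a design on these admits no such set $S$ of size $s$. For
$k=2$, laws like $\nu_\omega$ are known as non-oblivious bit-fixing sources, and go
back to Ben-Or and Linial (1985).
\end{remark}

\begin{example}{An arbitrary list of assignments}
Let a two-arm design be uniform on any list of at least $2^{n/2}$ assignments.
Since $\sum_{j\le n/10}\binom nj\le2^{0.47n}$, the set $S$ has more than $n/10$ units
except with probability at most $2^{-0.03n}$. Every method that is valid for a
Bernoulli experiment applies to those units without change.
\end{example}

\section{Inference for linear estimators}\label{sec.inference}

\subsection{Horvitz-Thompson estimators}

Take the conditioning of Theorem~\ref{thm.regular} and an integer $1\le s\le n$, the
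smallest acceptable size of the target population. Let $T=U$ if $|U|\ge s$.
Otherwise let $T$ consist of $U$ and the first $s-|U|$ other units. The choice $s=n$
gives $\delta_T=\delta$. Define
\[
\dhat:=\frac1{|T|}\sum_{i\in U}\sum_a\frac{c_aR_{ai}y_{ai}}{\pi_{ai}}.
\]

\begin{theorem}[Finite-sample inference]\label{thm.HT}
In the setting of Theorem~\ref{thm.regular}, for every $\omega$ and $t>0$, with
conditional probability at least $1-2e^{-t}$,
\begin{equation}\label{eq.interval}
|\dhat-\delta_T|\le\frac{\sqrt{2\lambda t|U|}}{\eta|T|}+\frac{2(|T|-|U|)}{|T|}.
\end{equation}
Unconditionally,
\begin{equation}\label{eq.tail}
\Pr\big(|\dhat-\delta_T|>\beta+\sigma\sqrt t\big)\le3e^{-t},
\end{equation}
where $\beta:=2(s-n+\gamma K)_+/s$ and
$\sigma:=(\sqrt{2\lambda}/\eta+2\sqrt\gamma)/\sqrt s$. The mean squared error is at
most $2\beta^2+6\sigma^2$.
\end{theorem}

\begin{proof}
For $i\in U$, the summand $X_i:=\sum_ac_aR_{ai}y_{ai}/\pi_{ai}$ has conditional mean
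$\tau_i$, and $|X_i|\le1/\eta$. By \eqref{eq.holder} and Hoeffding's lemma,
\[
\log\E\Big[\exp\Big(u\sum_{i\in U}(X_i-\tau_i)\Big)\,\Big|\,\omega\Big]
\le\frac{\lambda u^2|U|}{2\eta^2}.
\]
Chernoff's bound gives the first term of \eqref{eq.interval}. The units in
$T\setminus U$ contribute at most the second.

The first term is at most $\sqrt{2\lambda t/s}/\eta$. By \eqref{eq.overlap}, with
probability at least $1-e^{-t}$ the second is
\[
\frac{2(s-|U|)_+}s\le2\min\Big\{1,\frac\beta2+\frac{\gamma t}s\Big\}
\le\beta+2\sqrt{\gamma t/s}.
\]
This proves \eqref{eq.tail}. So $Z:=(|\dhat-\delta_T|-\beta)_+^2/\sigma^2$ has
$\Pr(Z>t)\le3e^{-t}$ and $\E Z\le3$. The squared error is at most
$2\beta^2+2\sigma^2Z$.
\end{proof}

\begin{example}{Rerandomization with an arbitrary rule}
Toss fair coins $\xi_i=\pm1$ for two arms, and accept by any rule with acceptance
probability at least $e^{-\sqrt n}$. With $s=n$, $\lambda=2$ and $\eta=1/4$,
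Theorem~\ref{thm.HT} estimates $\delta$ at the root-$n$ rate. The unconditional
Horvitz-Thompson estimator need not do so. Fix a sign vector $x$ and accept when
$|x'\xi|\ge n^{3/4}$, which has probability $\exp\{-(\tfrac12+o(1))\sqrt n\}$. Every
unit is treated with probability $1/2$. Yet if both potential outcome vectors equal
$x$, the error is $2|x'\xi|/n\ge2n^{-1/4}$ for every accepted assignment.
\end{example}

\subsection{The WLS estimator class}

For a diagonal weight matrix $\m$, define the WLS coefficient and its target,
\[
\widehat b:=(\xx'\m\R\xx)^{-1}\xx'\m\R y,\qquad b:=(\xx'\m\bpi\xx)^{-1}\xx'\m\bpi y.
\]
The Eicker-Huber-White (HC0) estimator is
$\widehat V:=\sum_{a,i}R_{ai}\widehat g_{ai}^2\widehat e_{ai}^2$, where
$\widehat e:=y-\xx\widehat b$ and $\widehat g:=\m\xx(\xx'\m\R\xx)^{-1}c$.

If $m_{ai}=1/\pi_{ai}$ on $U$ and zero elsewhere, then $b$ is the unweighted least
squares fit to all potential outcomes of the units in $U$. Since $\sum_ac_a=0$, this
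gives $c'b=\delta_U$. In the same way, OLS on $S$ has $c'b=\delta_S$.

\begin{condition}[Covariates and weights]\label{cond.WLS}
Along a sequence of experiments, $k$ and $l$ are fixed and the covariates are
uniformly bounded. The matrix $\m$ is a function of $\omega$, has uniformly bounded
nonnegative entries, and vanishes outside a set $G(\omega)$ of $N$ units, where
$N\to\infty$ in probability. The smallest eigenvalue of $N^{-1}\xx'\m\bpi\xx$ exceeds
a positive constant with probability tending to one.
\end{condition}

\begin{theorem}[Robust standard errors]\label{thm.WLS}
Under Conditions~\ref{cond.bounded} and~\ref{cond.WLS}, for all $0<\alpha<1$ and
$\eps>0$,
\begin{equation}\label{eq.coverage}
\liminf\Pr\Big(|c'\widehat b-c'b|\le\kappa\sqrt{\widehat V}+\eps/\sqrt N\Big)\ge1-\alpha
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] The conditioning is that of Theorem~\ref{thm.regular}, $\lambda$ is bounded
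along the sequence, and $\kappa=\sqrt{2\lambda\log(2/\alpha)}$.
\item[(b)] The conditioning is that of Theorem~\ref{thm.bernoulli}, $G=S$, and $\kappa$
is the $1-\alpha/2$ quantile of the standard normal distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to argue conditionally, along any sequence of labels for which
$N\to\infty$ and the eigenvalue bound holds. In both cases the law of
$(A_i)_{i\in G}$ satisfies \eqref{eq.holder}, with $\lambda=1$ in case (b). By
\eqref{eq.variance}, any average $N^{-1}\sum_{i\in G}f_i(A_i)$ of bounded functions is
within $O_p(N^{-1/2})$ of its mean.

Put $e:=y-\xx b$ and $g:=\m\xx(\xx'\m\bpi\xx)^{-1}c$. The entries of $e$ and $Ng$ are
bounded, and $\xx'\m\bpi e=0$. So $N^{-1}\xx'\m(\R-\bpi)\xx$ and $N^{-1}\xx'\m\R e$ are
$O_p(N^{-1/2})$. It follows that
\[
c'\widehat b-c'b=\sum_{i\in G}X_i+O_p(1/N),\qquad X_i:=\sum_aR_{ai}g_{ai}e_{ai},
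\]
with $\max_i|X_i|=O(1/N)$ and $\sum_i\E X_i=0$. The largest entries of
$|\widehat e-e|$ and $N|\widehat g-g|$ are also $O_p(N^{-1/2})$. Hence
\[
N\widehat V=N\sum_iX_i^2+o_p(1)=N\sum_i\E X_i^2+o_p(1)\ge v-o_p(1),
\]
where $v:=N\sum_i\V(X_i)$ is bounded. Let $v':=v+\eps^2/(2\kappa)^2$ and
$W:=\sqrt N\sum_iX_i$. Since $\kappa\sqrt{v'}\le\kappa\sqrt v+\eps/2$, it remains to
show that $\Pr(|W|>\kappa\sqrt{v'})\le\alpha+o(1)$.

In case (a), \eqref{eq.holder} and a Taylor expansion give
$\log\E e^{uW}\le\lambda u^2v/2+O(N^{-1/2})$ for bounded $u$. Taking
$u=\pm\kappa/(\lambda\sqrt{v'})$ bounds each tail by
$\exp\{-\kappa^2/(2\lambda)+o(1)\}=\alpha/2+o(1)$. In case (b) the $X_i$ are
independent. Along any subsequence on which $v$ converges, $W$ tends to a centered,
possibly degenerate, normal law with the limiting variance. The bound follows.
\end{proof}

\begin{corollary}
Let $Q$ be a Bernoulli design with $k$ and $q$ fixed, and let $K=o(\sqrt n)$. Take
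$\eta=q/2$ and $\lambda=1+\{(K+1)/\sqrt n\}^{1/2}$. Then the H\'ajek estimator on $U$
satisfies \eqref{eq.coverage} with the average treatment effect $\delta$ in place of
$c'b$, and $\kappa\to\sqrt{2\log(2/\alpha)}$. At $\alpha=0.05$ this limit is about
$2.72$.
\end{corollary}

\begin{proof}
By \eqref{eq.overlap}, $n-|U|=O_p((K+1)^{1/2}n^{1/4})=o_p(\sqrt n)$, so
$|\delta_U-\delta|\le4(n-|U|)/n=o_p(n^{-1/2})$. With $G=U$ and no covariates,
$N^{-1}\xx'\m\bpi\xx$ is the identity. Apply Theorem~\ref{thm.WLS}(a) with $\eps/2$.
\end{proof}

\section{What entropy guarantees}\label{sec.limits}

The lower bounds in this section are not restricted to linear estimators or to
conditional analyses.

\begin{definition}[Procedure]
A \textnormal{procedure} selects nonnegative weights $w$ summing to one, as a function
of $A$ and auxiliary randomness. It then reports an estimate $\dhat$, which may be any
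function of these and the observed outcomes. Its \textnormal{risk} is
$\sup_y\E(\dhat-\delta_w)^2$. It \textnormal{targets a set} $T$ if $w$ is uniform on $T$.
\end{definition}

\subsection{The size of the target population}

For $L\in\{0,\dots,n\}$, let $\mathcal D(L)$ be the class of designs with deficit at
most $L\log\frac k{k-1}$ from the uniform design. With two arms this is the class
with $H\ge n-L$. The next theorem then says that each bit of entropy secures one
unit.

\begin{theorem}\label{thm.units}
\begin{enumerate}
\item[(a)] Let $\eps>0$ and $L\le(1-2\eps)n$. Every design in $\mathcal D(L)$ has a
procedure that targets a set of at least $n-L-\eps n$ units and has risk at most
$C(k,\eps)/n$. For some design in $\mathcal D(L)$, every procedure that always targets
a set of at least $n-L+\eps n$ units has risk at least $4\eps^2/k^2$.
\item[(b)] The supremum over $\mathcal D(L)$ of the minimax risk for $\delta$ is of order
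$1/n+L^2/n^2$, with constants that depend only on $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm.HT} with $Q$ uniform. As $\lambda\to\infty$ and $\eta\to0$,
$\gamma\to1/\log\frac k{k-1}$. So $\lambda$ and $\eta$ can be chosen, depending only on
$k$ and $\eps$, to make $\gamma K\le(1+\eps)L$. For (a), take
$s=\lceil n-L-\eps n\rceil\ge\eps n$; then $\beta\le2/s$ and $\sigma^2=O(1/n)$. For (b),
take $\lambda=2$, $\eta=1/(2k)$ and $s=n$; then $\beta=O(L/n)$ and $\sigma^2=O(1/n)$.

For the lower bounds, choose an arm $a$ with $|c_a|\ge2/k$. The design that is uniform
on the assignments barring the first $L$ units from arm $a$ lies in $\mathcal D(L)$.
Let $y^\pm$ equal $\pm1$ on the barred coordinates and zero elsewhere. The data have
the same law under $y^+$ and $y^-$. If a fraction $f$ of $T$ is barred, then
$\delta_T=\pm c_af$, and the two squared errors average at least $c_a^2f^2$. In (a)
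$f\ge\eps$, and in (b) $f=L/n$.

Finally, the uniform design lies in $\mathcal D(L)$. If all potential outcomes are
independent fair signs, the unobserved ones in arm $a$ give $\delta$ an expected
posterior variance of at least $c_a^2(1-1/k)/n$.
\end{proof}

\subsection{Precision}

In this subsection $k=2$, $c=(-1,1)'$, and arm 2 is treatment. For $1\le h\le n$, let
$\rho_n(h)$ be the supremum, over designs with $H\ge h$, of the infimum of the risk over
all procedures. Put
\[
n_h:=\frac h{12\log_2(2n/h)},\qquad \varphi(p):=-p\log p-(1-p)\log(1-p).
\]

\begin{theorem}\label{thm.precision}
\begin{enumerate}
\item[(a)] Every two-arm design with $H\ge h\ge1$ has a procedure such that, with $M=n_h$,
\begin{equation}\label{eq.subgaussian}
\Pr(|\dhat-\delta_w|\ge\eps)\le3\exp(-M\eps^2/8)\qquad\text{for all $y$ and all }\eps>0.
\end{equation}
In every design, \eqref{eq.subgaussian} requires $M\le6H+15$.
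\item[(b)] For integers $1\le h\le n$, $\rho_n(h)$ is within absolute constants of
$\min\{1,\log(2n/h)/h\}$.
\item[(c)] For each fixed $0<p\le1/2$,
\[
\lim_{n\to\infty}n\,\rho_n\big(n\varphi(p)/\log2\big)=\frac1{p(1-p)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\ell:=\log_2(2n/h)\ge1$. Then $\sum_{j\le n_h}\binom nj\le(en/n_h)^{n_h}$, and
\[
n_h\log_2(en/n_h)=h\,\frac{\ell+\log_2\ell+\log_2(6e)}{12\ell}\le\frac h2.
\]
So Theorem~\ref{thm.bernoulli} gives $\Pr(|S|\le n_h)\le2^{-h/2}$. Target $S$ with
$\dhat=2|S|^{-1}\sum_{i\in S}\xi_iY_i$, where $\xi_i:=R_{2i}-R_{1i}$. If $S$ is empty,
target all units and report zero. For nonempty $S$ the error is
$|S|^{-1}\sum_{i\in S}\xi_i(y_{1i}+y_{2i})$, and in all cases it is at most $2$ in
absolute value. For $\eps\le2$, Hoeffding's inequality bounds the left side of
\eqref{eq.subgaussian} by $2\exp(-n_h\eps^2/8)+2^{-h/2}\le3\exp(-n_h\eps^2/8)$.

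Conversely, let $r$ be a most likely assignment. Let $y^\pm$ vanish on the coordinates
that $r$ reveals and have all $\tau_i=\pm1$. Then $\delta_w=\pm1$ for every $w$, and the
data agree when $A=r$. For one of the two signs,
$\Pr(|\dhat-\delta_w|\ge1)\ge2^{-H-1}$. Hence $M\le8\log(6\cdot2^H)\le6H+15$.

(b) The procedure in (a) has risk at most $\min\{4,24/n_h\}$. For the lower bound put
$m:=\min\{h,\lceil2h/\ell\rceil\}$, and take the uniform design on assignments with at
most $m$ treated units. There are at least $2^h$ of these. This is clear if $m=h$.
Otherwise $\ell>2$, and $\binom nm\ge(n/h)^m=2^{(\ell-1)m}\ge2^h$.

Draw $\theta$ uniformly from $[-1,1]$. Given $\theta$, let all potential outcomes be
independent signs, with mean zero in arm 1 and mean $\theta$ in arm 2. Fix the
assignment and the auxiliary randomness, and hence $w$. If treated units carry at least
half the weight, their unseen control outcomes give $\delta_w$ posterior variance at
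least $1/(4m)$. Otherwise that variance is at least a quarter of the posterior variance
of $\theta$, whose expectation after $j\le m$ observations is $2/\{3(j+2)\}$. So the risk
is at least $1/\{6(m+2)\}\ge\min\{1,\ell/h\}/30$.

(c) \textit{Upper bound.} Here the units are revealed one at a time, a device familiar
from ordered sampling and sequential experiments (Raj 1956; Bojinov and Shephard 2019).
Let $p_i:=\Pr(A_i=2\mid A_1,\dots,A_{i-1})$ and $v_i:=p_i(1-p_i)$. Checking both values
of $A_i$ gives
\[
(R_{2i}-p_i)Y_i=v_i\tau_i+(R_{2i}-p_i)u_i,\qquad u_i:=(1-p_i)y_{2i}+p_iy_{1i}\in[-1,1].
\]
Fix $0<\eps<1$, put $v:=(1-\eps)np(1-p)$, and let $J$ be the first index with
$\sum_{i\le J}v_i\ge v$. Use weights proportional to $v_i$ for $i\le J$, and report
$\sum_{i\le J}(R_{2i}-p_i)Y_i/\sum_{i\le J}v_i$. If there is no such $J$, target all
units and report zero. The martingale $\sum_i(R_{2i}-p_i)u_i$, stopped at $J$ or at $n$,
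has second moment at most $v+1/4$. The risk is therefore at most
$(v+1/4)/v^2+4\Pr(\sum_iv_i<v)$.

As a function of $x(1-x)$, $\varphi(x)$ has derivative $\log\{(1-x)/x\}/(1-2x)$, which
decreases to $2$ as $x\uparrow1/2$. So this function is concave, with slope at least $2$.
By Jensen's inequality, $\sum_iv_i<v$ implies
$\sum_i\varphi(p_i)\le n\varphi(p)-2\eps np(1-p)$. On the other hand,
$-\log P(A)\ge n\varphi(p)$ by assumption. The difference $-\log P(A)-\sum_i\varphi(p_i)$
is a sum of martingale differences with uniformly bounded fourth moments, because
$x\log^4x$ is bounded on $(0,1]$. By Burkholder's inequality its fourth moment is $O(n^2)$.
So $\Pr(\sum_iv_i<v)=O(n^{-2})$, uniformly over the designs. Let $n\to\infty$ and then
$\eps\to0$.

\textit{Lower bound.} Take the uniform design on assignments with at most $m$ treated
units, where $m$ is the least integer that gives at least $e^{n\varphi(p)}$ assignments.
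By Stirling's formula the treated share tends to $p$ in probability.

Put $\zeta:=n^{-1/4}$. Let $\theta_1/\zeta$ and $\theta_2/\zeta$ be independent with
density proportional to $(1-x^2)^2$ on $[-1,1]$. Let $O_i$ be independent and uniform on
$[-1,1]$, and set $y_{ai}=1$ if $O_i\le\theta_a$ and $y_{ai}=-1$ otherwise. Fix an
assignment with treated share $p+o(1)$ and the auxiliary randomness, and hence $w$.

Given $\theta$, arm $a$ shows $n_a$ independent signs with mean $\theta_a$. The van Trees
inequality (Gill and Levit 1995) bounds the Bayes risk for $\theta_a$ below by the
reciprocal of the expected Fisher information plus the information of the prior. That sum
is at most $n_a/(1-\zeta^2)+O(\zeta^{-2})$. The two posteriors are independent, so every
estimator satisfies
\begin{equation}\label{eq.trees}
\E\{\dhat-(\theta_2-\theta_1)\}^2\ge\frac{1-o(1)}{np(1-p)}.
\end{equation}

Given $\theta$, the units are independent, and $\tau_i$ is either zero or
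$2\,\mathrm{sign}(\theta_2-\theta_1)$. Let $r_i:=\Pr(\tau_i\ne0\mid\theta,Y_i)$. Then
$\E[r_i\mid\theta]=|\theta_2-\theta_1|/2$, and
$r_i\le|\theta_2-\theta_1|/(1-\zeta)\le3\zeta$ for large $n$. With
$F:=\E[\delta_w\mid\theta,Y]$ and a constant $C_0>0$, it follows that
\[
\E\{F-(\theta_2-\theta_1)\}^2\le36\zeta^2\|w\|^2,\qquad
\E(\delta_w-F)^2=\sum_i4w_i^2\,\E[r_i(1-r_i)]\ge C_0\zeta\|w\|^2.
\]
Moreover $\E(\dhat-\delta_w)^2=\E(\dhat-F)^2+\E(\delta_w-F)^2$. If
$\|w\|^2>1/(n\zeta^{3/2})$, the second term is at least $C_0/(n\sqrt\zeta)$, which
eventually exceeds $1/\{np(1-p)\}$. Otherwise $F$ is within $o(n^{-1/2})$ of
$\theta_2-\theta_1$ in root mean square, and \eqref{eq.trees} bounds the first term below
by $(1-o(1))/\{np(1-p)\}$. Both bounds are uniform in $w$. Averaging over the assignment
and the auxiliary randomness completes the proof.
\end{proof}

\begin{remark}
Part (a) holds design by design. A sequence of two-arm designs supports
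\eqref{eq.subgaussian} with $M$ proportional to $n$, as fair coins do, if and only if
$\liminf H/n>0$. Parts (b) and (c) are worst-case statements. A particular design of low
entropy, such as a pairwise independent one, can have much smaller mean squared error.
\end{remark}

\section{An algorithm for any design that can be simulated}\label{sec.algorithm}

The decompositions use the whole distribution $P$. The following algorithm uses only draws
from it. It adapts the semidefinite program of Chen, Valiant and Valiant (2020) so that
the target weights are chosen along with the estimator. The input $s$ forces the target to
be spread over at least $s$ units, and $s=n$ gives $\delta$.

\begin{algorithm}\label{alg}
\leavevmode
\begin{enumerate}
\item Put $B:=kn$. Draw $B-1$ independent assignments from $P$, add the actual one, and
shuffle uniformly to obtain a list $A^1,\dots,A^B$.
\item For each $j$, let $g^j\in\mathbb R^{kn}$ be a variable with $g^j_{ai}=0$ unless
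$A^j_i=a$, and with $c_ag^j_{ai}\ge0$. Let $w^j$ be a variable with $0\le w^j_i\le1/s$ and
$\sum_iw^j_i=1$. Put $r^j_{ai}:=g^j_{ai}-c_aw^j_i$.
\item Minimize $\tr\Lambda$ over these variables and diagonal matrices $\Lambda$, subject
to $B^{-1}\sum_jr^j(r^j)'\preceq\Lambda$. Break ties using only the shuffled list.
\item If the actual assignment has position $j$, report $w=w^j$, $\dhat=(g^j)'y$ and
$\tr\Lambda$.
\end{enumerate}
\end{algorithm}

By a Schur complement, Step 3 is a semidefinite program of size polynomial in $kn$.

\begin{theorem}\label{thm.algorithm}
For every design and every $y$ satisfying Condition~\ref{cond.bounded}, the conditional
mean squared error of Algorithm~\ref{alg} given the list is at most $\tr\Lambda$. So
$\dhat\pm\sqrt{\tr\Lambda/\alpha}$ covers $\delta_w$ with probability at least $1-\alpha$.
Moreover,
\[
\E\tr\Lambda\le4\beta^2+17\sigma^2
\]
for every pair $(\beta,\sigma)$ that Theorem~\ref{thm.HT} provides with the same $s$. If
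$k=2$, $s=1$ and $H\ge h\ge1$, then also $\E\tr\Lambda\le136/n_h$.
\end{theorem}

\begin{proof}
Given the list, the position of the actual assignment is uniform. The conditional mean
squared error is thus $B^{-1}\sum_j(y'r^j)^2\le y'\Lambda y\le\tr\Lambda$. Markov's
inequality gives the coverage.

To bound the optimum, draw a label independently for each $A^j$, and let $g^j$ and $w^j$ be
the estimator and target weights of Theorem~\ref{thm.HT}. These meet the constraints of
Step 2, and the vectors $r^j$ are independent and identically distributed. Put
$\Gamma:=B^{-1}\sum_jr^j(r^j)'$. By semidefinite duality, the least trace of a diagonal
matrix $\Lambda\succeq\Gamma$ is the maximum of $\tr(\Gamma\Sigma)$ over correlation
matrices $\Sigma$. For positive semidefinite $\Gamma$, Nesterov (1998) bounds that maximum
by $1.58\max_yy'\Gamma y$, where $y$ ranges over sign vectors. So the optimum is at most
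$2\max_yy'\Gamma y$.

By \eqref{eq.tail}, $Z_j(y):=(|y'r^j|-\beta)_+^2/\sigma^2$ has $\Pr(Z_j(y)>t)\le3e^{-t}$,
and hence $\E e^{Z_j(y)/2}\le4$. There are $2^{kn}=2^B$ sign vectors, so Jensen's
inequality gives
\[
\E\max_y\frac1B\sum_jZ_j(y)\le\frac2B\log(2^B4^B)=2\log8.
\]
Since $(y'r^j)^2\le2\beta^2+2\sigma^2Z_j(y)$, the expected optimum is at most
$4\beta^2+8\sigma^2\log8\le4\beta^2+17\sigma^2$. For the last claim, use instead the
procedure of Theorem~\ref{thm.precision}(a), which satisfies \eqref{eq.tail} with $\beta=0$
and $\sigma^2=8/n_h$.
\end{proof}

\begin{remark}
The algorithm needs no assignment probabilities and no value of $K$ or $H$. It attains the
rates in Theorems~\ref{thm.units} and~\ref{thm.precision}(b), with target sets replaced by
weights capped at $1/s$. No claim is made that it has sub-Gaussian tails or attains the
constant in Theorem~\ref{thm.precision}(c).
\end{remark}

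\appendix
\section{Notation Index}

\begin{tabular}{|l|l|}\hline
$P$, $H$ & The design and its min-entropy in bits\\
$Q$, $\Delta$, $q$ & A nominal design, its regularity constant and its probability floor\\
$K$ & The deficit of $P$ from $Q$\\
$\omega$, $\nu_\omega$, $\lambda$ & The label, the conditional design and its regularity constant\\
$\bpi$, $\dmat$ & Conditional probabilities and conditional first-order design matrix\\
$U$, $\eta$, $\gamma$ & The overlap set, its threshold and the units lost per unit of deficit\\
$S$ & The units that form a Bernoulli experiment given $\omega$\\
$\delta$, $\delta_T$, $\delta_w$ & Average effects over all units, over $T$, and with weights $w$\\
$\rho_n(h)$ & Worst-case optimal risk over two-arm designs with $H\ge h$\\ \hline
\end{tabular}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
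\item Anari, N., Jain, V., Koehler, F., Pham, H.~T. and Vuong, T.-D. (2022). Entropic independence: optimal mixing of down-up random walks. \textit{STOC}.
\item Austin, T. (2018). Measure concentration and the weak Pinsker property. \textit{Publ. Math. IH\'ES} 128.
\item Basse, G., Feller, A. and Toulis, P. (2019). Randomization tests of causal effects under interference. \textit{Biometrika} 106.
\item Ben-Or, M. and Linial, N. (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. \textit{FOCS}.
\item Berger, Y.~G. (1998). Rate of convergence to normal distribution for the Horvitz-Thompson estimator. \textit{J. Statist. Plann. Inference} 67.
\item Bojinov, I. and Shephard, N. (2019). Time series experiments and causal estimands: exact randomization tests and trading. \textit{JASA} 114.
\item Carlen, E. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp-Lieb type inequalities. \textit{Geom. Funct. Anal.} 19.
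\item Chang, H. (2023). Design-based estimation theory for complex experiments. arXiv:2311.06891.
\item Chen, J.~Y., Valiant, G. and Valiant, P. (2020). Worst-case analysis for randomly collected data. \textit{NeurIPS}. arXiv:1911.03605.
\item Crump, R., Hotz, V.~J., Imbens, G. and Mitnik, O. (2009). Dealing with limited overlap in estimation of average treatment effects. \textit{Biometrika} 96.
\item Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \textit{Probab. Theory Related Fields} 176.
\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \textit{Ann. Probab.} 20.
\item Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.
\item Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. \textit{Bernoulli} 1.
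\item G\"o\"os, M., Lovett, S., Meka, R., Watson, T. and Zuckerman, D. (2016). Rectangles are nonnegative juntas. \textit{SIAM J. Comput.} 45.
\item Harshaw, C., Middleton, J. and S\"avje, F. (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.
\item Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.
\item Karpovsky, M. and Milman, V. (1978). Coordinate density of sets of vectors. \textit{Discrete Math.} 24.
\item Klosin, S. and Roth, J. (2026). Simple standard errors for complicated (quasi-)experimental designs. arXiv:2610.12674.
\item Middleton, J.~A. (2021). Unifying design-based inference: on bounding and estimating the variance of any linear estimator in any experimental design. Working paper, arXiv.
\item Nair, C. (2014). Equivalent formulations of hypercontractivity using information measures. \textit{International Zurich Seminar on Communications}.
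\item Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. \textit{Optim. Methods Softw.} 9.
\item Park, B. and Wager, S. (2026). Neyman jackknife: design-based variance estimation for causal inference under interference. arXiv:2604.24017.
\item Pashley, N., Basse, G. and Miratrix, L. (2021). Conditional as-if analyses in randomized experiments. \textit{J. Causal Inference} 9.
\item Raj, D. (1956). Some estimators in sampling with varying probabilities without replacement. \textit{JASA} 51.
\item Sandoval, R., Balakrishnan, S., Feller, A., Jordan, M. and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.
\item Sauer, N. (1972). On the density of families of sets. \textit{J. Combin. Theory A} 13.
\item Shelah, S. (1972). A combinatorial problem; stability and order for models and theories in infinitary languages. \textit{Pacific J. Math.} 41.
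\item Till\'e, Y. (1998). Estimation in surveys using conditional inclusion probabilities: simple random sampling. \textit{Int. Statist. Rev.} 66.
\end{list}

\end{document}
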